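# Uniform Random Sampling With Neighbour Queries: Tight Bounds For Large Graph Size Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu and Wang showed that random edge (RE) sampling can estimate the number of nodes $N$ with up to $\sqrt\Gamma$ times fewer samples than uniform random node (RN) sampling. Here $\Gamma$ is the normalized second moment of the degrees. They also argued that random walks can fall far short of RE sampling, even with uniform restarts. This paper determines how much of the gain any combination of RN sampling and crawling can recover in the worst case.

Fix the accuracy, and let $t$ be the relaxation time. On every simple graph without isolated nodes,
$$O\big(\min\{\sqrt N,\ \sqrt{tN/\Gamma},\ N/\Gamma\}\big)$$
RN samples and neighbour queries suffice. The estimator is given no graph parameter, not even a bound on the mixing time. Its cost has no term in the average degree, which RE sampling alone cannot avoid. When both RN and RE samples are available, $O(\sqrt{N/\Gamma})$ of them suffice.

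We construct sparse graphs on which these bounds cannot be improved, for every $t$ above an absolute constant and every $\Gamma$ up to a constant fraction of $N$. The bounds also match in the relative error $\epsilon$ when $N^{-1/2}\le\epsilon\le 0.1$.

## 1. Introduction

The size of an online network often has to be inferred from a limited number of remote queries. Counting collisions among uniform nodes takes about $\sqrt N$ samples. Lu and Wang [15] observed that the endpoints of random edges collide $\Gamma$ times more often, and that $\Gamma$ can exceed a thousand in real networks. They therefore advise against uniform sampling when RE sampling is available.

Many data sources offer no random edges. They do let us probe random IDs and follow links. The usual substitute for RE sampling is then a random walk (RW), possibly with uniform restarts [1]. Section 4.3 of [15] argues that restarts help on poorly connected graphs, but may leave a wide gap. That argument concerns particular walks. It does not say how wide the gap must be for the best algorithm.

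**State of the art** Take the accuracy to be constant. Katzir, Liberty and Somekh [13] estimate $N$ from $O(\sqrt{N/\Gamma}+\langle d\rangle)$ degree-proportional samples, where $\langle d\rangle$ is the average degree. Kanade, Mallmann-Trenn and Verdugo [12] proved this tight for such samples. Producing each sample by a walk multiplies the cost by about the mixing time $t_{mix}$, which must be known.

Ben-Hamou, Oliveira and Peres [2] reduce the dependence on mixing by counting path intersections, but their bounds are never below order $\sqrt N$. They also show that walks alone cannot tell, in sublinear time, when to stop. Further lower bounds for crawlers without RN samples appear in [8, 9].

With RN samples and neighbour queries, Beretta, Chakrabarty and Seshadhri [4] show that $\Omega(\sqrt N)$ queries are needed in the worst case. Their bounds are in terms of $N$ and $\langle d\rangle$. In terms of $\Gamma$, the best earlier bound we know is, up to logarithms,
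$$\min\{\sqrt N,\ t_{mix}(\sqrt{N/\Gamma}+\langle d\rangle)\}.$$

**Our contribution** We answer three questions for simple graphs without isolated nodes. The lower bounds are worst-case bounds, in the parameter ranges of Theorem 3.

- *How close can RN sampling and crawling come to RE sampling?* Their cost is $\sqrt{N/\Gamma}$ multiplied by $\sqrt{\min\{t,\Gamma,N/\Gamma\}}$. Thus $t_{mix}$ is replaced by $\sqrt t$, the term $\langle d\rangle$ disappears, and no mixing bound has to be supplied (Theorem 2 and Corollary 1).

- *Can another algorithm do better?* Only by a constant factor, even if a query returns a whole neighbour list (Theorem 3). For instance, when $\Gamma=N^{1/2}$ and $t=N^{1/4}$, the earlier bound is $N^{1/2}$ and the true complexity is $N^{3/8}$.

- *Are RN samples useful when RE samples are available?* Yes. The two together achieve $O(\sqrt{N/\Gamma})$ on every such graph, which RE samples alone do not (Theorem 1). Adding neighbour queries does not lower this in the worst case (Theorem 3).

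## 2. The Background

All graphs are finite, simple and undirected, and have no isolated nodes.

**Table 1: Summary of notations**

| Notation | Meaning | Properties |
|---|---|---|
| $N$ | number of nodes | |
| $d_v,\ \Delta$ | degree of $v$, maximum degree | |
| $\tau$ | volume | $\tau=\sum_v d_v=N\langle d\rangle$ |
| $\pi_v$ | RE probability of $v$ | $\pi_v=d_v/\tau$ |
| $\Gamma$ | $\langle d^2\rangle/\langle d\rangle^2$ | $\Gamma/N=\sum_v\pi_v^2\le\Delta/\tau$ |
| $\lambda$ | second eigenvalue of the lazy walk | $0\le\lambda\le1$ |
| $t$ | relaxation time | $t=1/(1-\lambda)$, infinite if disconnected |

We write $vol(S)=\sum_{v\in S}d_v$, $\pi(S)=vol(S)/\tau$ and $\pi(f)=\sum_v\pi_vf(v)$. Unless stated otherwise, constants in $O$, $\Omega$ and $\Theta$ are absolute.

### 2.1. Sampling Methods and Their Costs

Each of the following counts as one query.

- An *RN sample* returns a uniform node.
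- An *RE sample* returns the endpoints of a uniform edge in random order. The first endpoint has law $\pi$, and we call it an *RE node*.
- A *neighbour query* returns the $i$-th neighbour of a node already seen.

Every node comes with its degree. Nodes are named in order of first appearance, so names reveal nothing about $N$. We say that $n$ queries *suffice* for a class of graphs if some algorithm, on each graph of the class, stops within $n$ queries and returns a value in $(1\pm\epsilon)N$ with probability at least $2/3$.

For RN samples alone we use the estimator of [7]. Given only $\epsilon\ge N^{-1/2}$, with probability at least $0.99$ it returns a value in $(1\pm\epsilon)N$ after $O(\sqrt N/\epsilon)$ samples.

The lazy walk stays put with probability $1/2$, and otherwise moves to a uniform neighbour. We charge one query for every step. We use two standard spectral facts [14, Chapters 12–13]. First, $t$ is the least number such that every function $f$ satisfies
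$$\min_z\sum_v d_v(f(v)-z)^2\le\frac t2\,\mathcal E(f),\qquad \mathcal E(f)=\sum_{uv\in E}(f(u)-f(v))^2.\tag{1}$$
Second, a stationary lazy walk $X_1,\dots,X_T$ satisfies, for $i\le j$,
$$cov(f(X_i),h(X_j))\le\lambda^{j-i}\sqrt{\pi(f^2)\pi(h^2)}.\tag{2}$$
Summing over $i$ and $j$ gives
$$var\Big(\sum_i f(X_i)\Big)\le 2tT\pi(f)\qquad\text{when }0\le f\le1.\tag{3}$$

We also use the Paley–Zygmund inequality for $Z\ge0$:
$$\Pr(Z\ge\mathbb EZ/2)\ge\frac{(\mathbb EZ)^2}{4\,\mathbb EZ^2}.\tag{4}$$

Finally, give the nodes nonnegative weights. Let $Z$ be the weight of the union of $k$ independent random sets, each of weight at most $s$. Then
$$\mathbb EZ^2\le s\,\mathbb EZ+2(\mathbb EZ)^2.\tag{5}$$
Indeed, let $Z_i\le s$ be the weight added by the $i$-th set. Then $Z^2=\sum_iZ_i^2+2\sum_iZ_i\sum_{j>i}Z_j$. Given the first $i$ sets, the inner sum has mean at most $\mathbb EZ$.

### 2.2. Illustrating Examples

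Take $\epsilon=0.1$ in both examples.

*Power laws.* The simulations of [15] use degrees proportional to $(\beta+i)^{-\alpha}$. For fixed $\beta\ge0$ and $\alpha>1/2$, we have $\sum_v d_v^2=O_{\alpha,\beta}(\Delta^2)$. Hence $\tau/\Delta$ is of order $\sqrt{N/\Gamma}$. Theorem 2 then gives the full $\sqrt\Gamma$ gain without random edges, however low the conductance is.

*A graph that misleads RE sampling.* This is a variant of the sun graphs of [12]. Take the complete bipartite graph $K_{a,b}$ with $b=a^2$, and hang a path from each of the $b$ nodes. All the paths have one edge in the first graph, and two edges in the second. The sizes are $2b+a$ and $3b+a$.

A random edge lies on a path with probability at most $2/a$. Otherwise it has the same law in both graphs. So RE sampling needs $\Omega(\sqrt N)$ samples, although $N/\Gamma=O(a)$. With RN samples added, Theorem 1 needs only $O(N^{1/4})$.

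### 2.3. Related Techniques

Several ingredients have earlier sources.

- Estimating $N$ from the fraction of nodes adjacent to one hub is used in [4].
- Combining uniform and proportional samples is studied for general weights in [5].
- Testing a marked set, and then making a fresh run until a fixed number of hits, is the scheme of Fan and Shin [10].
- Eq. 9 below is Bennett's acceptance ratio identity [3], applied to two laws on paths.
- Treating the low-degree and high-degree neighbours of a node separately is a device also used for PageRank [6].
- A decomposition by first and last visits, as in our appendix, appears in Skorski's work on missing mass [16].
- Hiding a dense subgraph in a sparse one is a standard lower bound method [11].

The main new steps are Lemma 2, which yields the factor $\sqrt t$, and an estimator that exploits it without relying on mixing for its correctness.

## 3. Costs Of The Estimators

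### 3.1. From Coins to Estimators

A *coin* is a repeatable experiment that makes at least one query and ends in heads or tails. A *plan* consists of at most three coins, with heads probabilities $m_i$, and a formula $N=c\prod_i m_i^{\pm1}$. The number $c$ and the signs are known. The formula must be exact whenever all $m_i>0$.

An *attempt with budget $T$* has three steps.

1. **Prepare** one or two plans, using $O(T)$ expected queries. At any point of a toss of their coins, the expected number of queries left in that toss must be at most $2T$.
2. **Test** each coin. Toss it until it shows heads or has used at least $T$ queries, always completing the current toss. A plan *passes* if all its coins showed heads.
3. **Run** the first plan that passed, if there is one. Toss each of its coins afresh until $K=\lceil10^4/\epsilon^2\rceil$ heads appear, and let $n_i$ be the number of tosses. Return the formula with $K/n_i$ in place of $m_i$.

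The estimator makes $2\cdot10^8$ independent attempts for each of $T=2,4,8,\dots$, and stops when one returns a value. We have not optimized the constants.

**Lemma 1.** *Let $0<\epsilon\le1$ and $q\ge1$. Suppose that in every attempt with $T\ge10^6q$, some plan passes with probability at least $10^{-8}$. Then the estimator uses $O(q/\epsilon^2)$ expected queries, and its output lies in $(1\pm\epsilon)N$ with probability at least $0.99$.*

*Proof.* Condition on the preparation. Consider a coin with heads probability $m>0$ and mean cost $c_0$ per toss. Let $\nu\le T$ be the number of tosses in its test. By Wald's identity, the test costs $c_0\mathbb E\nu$ on average, and shows heads with probability $m\mathbb E\nu$. The condition in step 1 gives $c_0\mathbb E\nu\le3T$.

Step 3 spends $Kc_0/m$ expected queries on this coin, and is reached only if its test showed heads. Its contribution to the expected cost is therefore at most $Kc_0\mathbb E\nu\le3KT$. A coin with $m=0$ never reaches step 3. So an attempt costs $O(KT)$ on average.

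Once $T\ge10^6q$, all the attempts with a given budget fail with probability at most $e^{-2}<1/4$. Summing over the doubling budgets gives $O(Kq)$.

Now condition on the plan that is run. Each $n_i$ is a sum of $K$ independent geometric variables, so $m_in_i/K$ has mean $1$ and variance at most $1/K$. By Chebyshev's inequality, all these ratios lie in $1\pm\epsilon/5$ except with probability $75/(K\epsilon^2)<0.01$. Finally, $(1-\epsilon/5)^{-3}\le1+\epsilon$ and $(1-\epsilon/5)^3\ge1-\epsilon$. □

Both of our estimators truncate degrees at the budget. Define
$$W=\sum_v\min(d_v,T),\qquad g(v)=\min(1,T/d_v).$$
Then $N\le W\le\tau$ and $\pi(g)=W/\tau$.

The *base coin* draws a uniform node $u$, and shows heads with probability $\min(d_u,T)/T$. Its heads probability is
$$m_0=\frac{W}{TN}\ge\frac1T.\tag{6}$$
Given heads, $u$ has the law $\mu_u=\pi_ug(u)/\pi(g)$. Note that any one-query coin with heads probability at least $1/T$ passes its test with probability at least $1/2$.

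### 3.2. RN Sampling With RE Sampling

Prepare the set $S$ of nodes that occur among $T$ RE nodes. Besides the base coin, use two coins that each draw one RE node $u$. The first shows heads if $u\in S$, so $m_1=vol(S)/\tau$. The second shows heads with probability $g(u)$, so $m_2=W/\tau$. This gives the plan
$$N=\frac{vol(S)}{T}\cdot\frac{m_2}{m_0m_1}.$$

**Theorem 1.** *Given only $\epsilon\in(0,1]$, this estimator returns a value in $(1\pm\epsilon)N$ with probability at least $0.99$, on every simple graph without isolated nodes. It uses $O(\sqrt{N/\Gamma}/\epsilon^2)$ expected RN and RE samples.*

*Proof.* Let $q=\sqrt{N/\Gamma}$ and $T\ge4q$.

The degree vector is the sum of the rows of the adjacency matrix, and row $u$ has Euclidean norm $\sqrt{d_u}$. If $d_u\le T^2$, then $\sqrt{d_u}\le\min(d_u,T)$. Otherwise $\sqrt{d_u}\le d_u/T$. The triangle inequality gives
$$\frac\tau q=\Big(\sum_vd_v^2\Big)^{1/2}\le\sum_u\sqrt{d_u}\le W+\frac\tau T.$$
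Thus $m_2\ge1/q-1/T\ge1/T$.

Next give $v$ the weight $w_v=q\pi_v$. Then $\sum_v w_v^2=1$, so $w_v\le1$. Node $v$ lies in $S$ with probability at least $1-e^{-w_v}\ge w_v/2$. Hence $Z=q\pi(S)$ has mean at least $1/2$.

By Eqs. 4 and 5, $Z\ge1/4$ with probability at least $1/16$. In that case $m_1\ge1/T$. So the plan passes with probability at least $1/128$, and Lemma 1 applies. □

### 3.3. RN Sampling With Neighbour Queries

Without random edges we use two operations.

A *scan* draws a uniform node, and reads its whole list if its degree is at most $T$.

A *path through $\sigma$*, where $\sigma$ is a law on the nodes, is a sequence $X_1,\dots,X_T$ built as follows. Choose a uniform position $J$ and draw $X_J$ from $\sigma$. Fill in the two sides by independent lazy walks from $X_J$. A node with law $\mu$ is obtained by tossing the base coin until heads, which takes at most $T$ expected queries by Eq. 6.

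The preparation performs scans until at least $T$ queries are spent, completing the last scan. It also draws one path through $\mu$. Let $S$ be the set of all nodes seen. We form two plans from $S$.

**The hub plan.** Let $v$ be a node of largest degree in $S$. Let $\ell_v$ be the number of its neighbours that have degree at most $T$.

One coin performs a scan, and shows heads if it reads a list containing $v$. So $m_1=\ell_v/N$. The other draws a uniform neighbour of $v$, and shows heads if its degree is at most $T$. So $m_2=\ell_v/d_v$, and
$$N=d_v\,m_2/m_1.\tag{7}$$

**The walk plan.** For a path $X$, put
$$A(X)=\sum_i g(X_i),\qquad B(X)=\sum_i\mathbf 1[X_i\in S].$$
Let $\Pi$ be the law of a lazy walk on $T$ positions started from $\pi$. Under $\Pi$, these sums have means $\bar A=T\pi(g)$ and $\bar B=T\pi(S)$.

Let $\Pi_A$ be the law of a path through $\mu$. Let $\Pi_B$ be the law of a path through the degree-proportional law on $S$. We can sample from both. By reversibility, a path through $\sigma$ has density $\frac1T\sum_j\sigma_{X_j}/\pi_{X_j}$ with respect to $\Pi$. Therefore
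$$\Pi_A=(A/\bar A)\,\Pi,\qquad\Pi_B=(B/\bar B)\,\Pi.\tag{8}$$

To finish the preparation, draw a fresh path from $\Pi_A$ and set $\kappa=A/\max(B,1)$.

One coin draws a path from $\Pi_A$, and shows heads with probability $\min(1,\kappa B/A)$. Another draws a path from $\Pi_B$, and shows heads with probability $\min(1,A/(\kappa B))$. By Eq. 8, their heads probabilities $m_A$ and $m_B$ satisfy
$$\bar A\,m_A=\mathbb E_\Pi\min(A,\kappa B)=\kappa\bar B\,m_B.\tag{9}$$
Since $\bar A/\bar B=W/vol(S)$, adding the base coin gives the plan
$$N=\frac{\kappa\,vol(S)}{T}\cdot\frac{m_B}{m_0m_A}.\tag{10}$$

Both plans meet the cost conditions of step 1. Eqs. 7 and 10 are exact whether or not the walk has mixed, even on a disconnected graph. Mixing affects only how soon a plan passes. To bound that, we need $S$ to have large volume.

**Lemma 2.** *Let $q=\sqrt{tN/\Gamma}$ be finite, $T\ge10^6q$ and $W>q\Delta$. Then $\pi(g)\ge t/q$. Moreover, $\pi(S)\ge t/(100q)$ with probability at least $10^{-3}$.*

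*Proof.* The proof is given in the Appendix. □

The reason is that a hub cannot evade both operations. If most of its neighbours have degree at most $t$, scans find it, and each such neighbour reveals at most $t$ hubs together. If most have degree above $t$, a walk rarely steps from them back to the hub. Its visits are then spread over many paths, so a single path is likely to include it.

**Theorem 2.** *Given only $\epsilon\in(0,1]$, the estimator with the hub and walk plans returns a value in $(1\pm\epsilon)N$ with probability at least $0.99$, on every simple graph without isolated nodes. Its expected number of RN samples and neighbour queries is $O(q/\epsilon^2)$, where*
$$q=\min\Big\{\sqrt{\frac{tN}{\Gamma}},\ \frac\tau\Delta\Big\}\le\min\Big\{\sqrt{\frac{tN}{\Gamma}},\ \frac N\Gamma\Big\}.$$

*Proof.* We check the hypothesis of Lemma 1. Let $T\ge10^6q$.

*Case 1: $W\le q\Delta$.* At most $W/T\le\Delta/2$ nodes have degree above $T$. So every node $v$ of degree $\Delta$ has $\ell_v\ge\Delta/2$.

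A scan has mean cost at most $1+W/N\le2W/N$. By Wald's identity, the scans up to and including the first that reads such a given $v$ have total mean cost at most
$$\frac{2W/N}{\Delta/(2N)}\le4q.$$
By Markov's inequality, the preparation finds a node of degree $\Delta$ with probability at least $1/2$. Given this, the first coin passes its test with probability at least $1/2$, for the same reason. The second coin has $m_2\ge1/2$. So the hub plan passes with probability at least $1/8$.

*Case 2: $W>q\Delta$.* Since $W\le\tau$, we have $q<\tau/\Delta$, and so $q=\sqrt{tN/\Gamma}$. Lemma 2 applies. Condition on a set $S$ with $\pi(S)\ge t/(100q)$. By Eq. 3,
$$var_\Pi(A/\bar A)\le2q/T,\qquad var_\Pi(B/\bar B)\le200q/T.$$

Call a path *typical* if $A/\bar A$ and $B/\bar B$ both lie in $[1/2,3/2]$. By Chebyshev's inequality, a path is typical with probability at least $1/2$ under $\Pi$. By Eq. 8, it is typical with probability at least $1/4$ under each of $\Pi_A$ and $\Pi_B$.

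The values of $A/B$ on two typical paths differ by a factor of at most $9$. So if the path that sets $\kappa$ is typical, then $m_A,m_B\ge1/36$. Altogether, the walk plan passes with probability at least
$$10^{-3}\cdot\frac14\cdot\frac12\cdot\frac1{36^2}>10^{-8},$$
where the factor $1/2$ is for the base coin. □

## 4. Graphs That Force These Costs

### 4.1. The Graphs

Let $1\le a\le b$, with $b\ge100$ even. Take $M$ disjoint stars with 100 leaves each, and one *core* $K_{a,b}$. These are the *blocks*. The *ports* are the leaves of the stars and the nodes on the side of the core that has size $b$.

Add a uniformly random perfect matching on the $L=100M+b$ ports, and call the result $G(M,a,b)$. No two ports were adjacent before, so the graph is simple. Each port lists its matching partner last.

The $a$ hubs of the core contribute $ab^2$ to $\sum_v d_v^2$. Yet the core has at most $2b$ nodes, and at most $b$ edges leave it. Increasing $a$ therefore raises $\Gamma$ without making the core much easier to find. The relaxation time grows at most linearly in $a$.

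**Lemma 3.** *With probability at least $0.99$, $G(M,a,b)$ is connected and has $t\le10^6a$.*

*Proof.* We first show that every union of blocks with $x\le L/2$ ports has more than $x/100$ edges leaving it. We use the fact that a set of size at most $n$ has at most $(en/k)^k$ subsets of size at most $k$, for real $0<k\le n$.

There are at most $(eL/x)^{x/100}$ unions with $x$ ports. If one of them fails, then deleting at most $x/100$ of its ports leaves $y\ge0.99x$ ports matched among themselves. There are at most $(100e)^{x/100}$ choices of deleted ports. For each choice, with $y$ even, the probability is
$$\prod_{i=0}^{y/2-1}\frac{y-1-2i}{L-1-2i}\le(x/L)^{0.495x}.$$
The product of the three bounds is at most $\big((100e^2)^{0.01}\,2^{-0.485}\big)^x\le e^{-x/4}$. The sum over $x\ge100$ is below $0.01$.

Assume that no union fails. Contract each block $H$ to a point, whose degree is its number of ports $k_H$. The resulting multigraph has conductance at least $1/100$. By Cheeger's inequality [14], its simple random walk has spectral gap at least half the squared conductance. So for any numbers $y_H$ there is a $z$ with
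$$\sum_Hk_H(y_H-z)^2\le2\cdot10^4\sum_{uv\text{ matched}}(y_{H(u)}-y_{H(v)})^2,\tag{11}$$
where $H(u)$ is the block of $u$.

Let $f$ be a function on the nodes. Let $d'_v$ be the degree of $v$ inside its block, and let $y_H$ be the $d'$-weighted mean of $f$ on $H$. Each block is complete bipartite, so its simple random walk has second eigenvalue $0$. Hence $\sum_{v\in H}d'_v(f(v)-y_H)^2$ is at most the part of $\mathcal E(f)$ inside $H$.

Write each difference on the right of Eq. 11 as
$$(y_{H(u)}-f(u))+(f(u)-f(v))+(f(v)-y_{H(v)}).$$
Each port occurs in one matching edge, so the sum on the right of Eq. 11 is at most $3\mathcal E(f)$. Since $d_v\le2d'_v$ and $vol(H)\le3ak_H$,
$$\sum_vd_v(f(v)-z)^2\le2\sum_vd_v(f(v)-y_{H(v)})^2+2\sum_Hvol(H)(y_H-z)^2\le(4+360000a)\,\mathcal E(f).$$
Eq. 1 gives $t\le10^6a$. □

### 4.2. The Lower Bound

Let $\mathcal G(N_0,\Gamma_0,t_0)$ be the class of connected simple graphs with
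$$N_0\le N\le2N_0,\qquad\Gamma_0\le\Gamma\le100\Gamma_0,\qquad t\le t_0.$$
Define
$$Q_{crawl}=\min\Big\{\frac{\sqrt{N_0}}{\epsilon},\ \frac{1}{\epsilon^2}\sqrt{\frac{t_0N_0}{\Gamma_0}},\ \frac{N_0}{\epsilon^2\Gamma_0}\Big\},\qquad Q_{edge}=\min\Big\{\frac{\sqrt{N_0}}{\epsilon},\ \frac1{\epsilon^2}\sqrt{\frac{N_0}{\Gamma_0}}\Big\}.$$

**Theorem 3.** *Let $t_0\ge10^6$, $1\le\Gamma_0\le N_0/10^6$ and $N_0^{-1/2}\le\epsilon\le0.1$. On $\mathcal G(N_0,\Gamma_0,t_0)$, size estimation needs*

1. *$\Omega(Q_{crawl})$ queries with RN samples and neighbour queries;*
2. *$\Omega(Q_{edge})$ queries if RE samples are allowed as well.*

*Both bounds hold even if $\langle d\rangle\le4$, the algorithm knows $N_0,\Gamma_0,t_0$, and a neighbour query returns the whole list with all its degrees.*

*Proof.* **Parameters.** For part 2, let $a=1$. For part 1, let
$$a=\Big\lfloor\min\Big\{\frac{t_0}{10^6},\ \Gamma_0,\ \frac{N_0}{10^6\,\Gamma_0}\Big\}\Big\rfloor\ge1.$$
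In both parts, let $b=2\lceil3\sqrt{N_0\Gamma_0/a}\,\rceil$. Then
$$a\le\sqrt{N_0}\le b,\qquad36N_0\Gamma_0\le ab^2\le49N_0\Gamma_0,\qquad ab\le7\sqrt{aN_0\Gamma_0}\le N_0/100.$$

Let $M_0=\lceil N_0/100\rceil$ and $M_1=\lceil(1+4\epsilon)M_0\rceil$. Since $\epsilon M_0\ge1$, we have $M_1\le(1+5\epsilon)M_0$. We compare $G_i=G(M_i,a,b)$ for $i=0,1$.

The graph $G_i$ has $N=101M_i+a+b$ nodes, which lies in $[N_0,2N_0]$. Its volume is $300M_i+2ab+b$, so $2\le\langle d\rangle\le4$. Also
$$ab^2\le\sum_vd_v^2\le104N+5ab^2.$$
Dividing by $N\langle d\rangle^2$ gives $\Gamma_0\le\Gamma\le100\Gamma_0$. By Lemma 3, each $G_i$ belongs to the class with probability at least $0.99$.

The two sizes differ by a factor of at least $1+3\epsilon>(1+\epsilon)/(1-\epsilon)$, so no output is correct for both. If $n$ queries suffice, the two laws of the first $n$ answers are therefore at total variation distance at least $2\cdot0.99\cdot\frac23-1=0.32$.

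**A stronger oracle.** Reveal the core, with its internal edges, at the start. When a node of a new star appears, *open* that star by revealing its nodes and internal edges. Number the stars in the order of opening. All degrees in the revealed blocks are then known. Expose the matching only when it is needed.

Each query can now be answered with at most two *draws*, of three kinds.

- An RN sample draws a uniform node.
- Reading the list of a port whose partner is unknown draws that partner. It is uniform among the other ports whose partners are unknown.
- An RE sample draws a uniform position among all the adjacency lists, and then reads it. Reading may need one draw of the previous kind.

**The information in one draw.** Suppose that
$$n\le10^{-5}\min\{\sqrt{N_0}/\epsilon,\ N_0/(b\epsilon^2)\}.\tag{12}$$
Fix the algorithm's random bits, and a history in which $j$ stars are open. Then $j\le2n\le M_0/2$.

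The next draw is uniform on a pool of nodes, ports or list positions. Call an item *old* if it belongs to the core or to an open star, and *new* otherwise. The number $u$ of old items is the same for $G_0$ and $G_1$, and $u\le3b+600n$. For list positions this bound uses $a=1$, which holds in part 2.

The number of new items in $G_i$ is $y_i=r(M_i-j)$, where $r$ is $101$, $100$ or $300$ according to the kind of draw. Thus
$$y_0\ge N_0/2,\qquad0\le y_1-y_0\le10\epsilon y_0.$$

Given that the item is old, the answer has the same law in both graphs. This is also true given that it is new, because unopened stars are interchangeable. The Kullback–Leibler divergence of the draw is therefore that between two Bernoulli laws with means $p_i=u/(u+y_i)$. It is zero if $u=0$. Otherwise it is at most
$$\frac{(p_0-p_1)^2}{p_1(1-p_1)}=\frac{u\,(y_1-y_0)^2}{(u+y_0)^2\,y_1}\le\frac{200\,\epsilon^2u}{N_0}.$$

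**Conclusion.** By the chain rule and Eq. 12, the total divergence is at most
$$400\,\epsilon^2n\,(3b+600n)/N_0<0.02.$$
Pinsker's inequality bounds the total variation distance by $0.1$. So no $n$ satisfying Eq. 12 suffices.

Finally, $N_0/b\ge\frac17\sqrt{aN_0/\Gamma_0}$. With $a=1$, this proves part 2. In part 1 it gives
$$N_0/b=\Omega\big(\min\{\sqrt{t_0N_0/\Gamma_0},\ \sqrt{N_0},\ N_0/\Gamma_0\}\big).$$
Since $\sqrt{N_0}/\epsilon^2\ge\sqrt{N_0}/\epsilon$, part 1 follows. □

For matching upper bounds, alternate the queries of either estimator of Section 3 with those of the RN estimator [7], and return the first answer. Markov's inequality and a union bound give the following.

**Corollary 1.** *In the ranges of Theorem 3, the query complexity of size estimation on $\mathcal G(N_0,\Gamma_0,t_0)$ is $\Theta(Q_{crawl})$ with RN samples and neighbour queries. It is $\Theta(Q_{edge})$ with RN and RE samples, whether or not neighbour queries are allowed. For fixed $\epsilon$, the ratio of the two is of order*
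$$\sqrt{\min\{t_0,\ \Gamma_0,\ N_0/\Gamma_0\}}.$$

## 5. Discussions and Conclusions

Corollary 1 measures what random edges are worth to someone who already has uniform nodes and can follow links. The saving is a constant factor when the relaxation time is bounded. It grows as $\sqrt t$ until $t$ reaches $\min\{\Gamma,N/\Gamma\}$, and then stops growing. It never exceeds order $N^{1/4}$, and reaches that order when $\Gamma$ and $t$ are both about $\sqrt N$.

A walk with uniform restarts uses only RN samples and neighbour queries. Theorem 3 therefore confirms the warning of [15] for every restart rule and every estimator. The obstacle, however, is a small dense core rather than a bolas. On the power laws of Section 2.2, the conductance does not affect the bound at all.

The advice against uniform sampling needs a qualification. RE samples alone can miss the whole $\sqrt\Gamma$ gain, and RN samples restore it. This is a property of simple graphs that does not extend to arbitrary weights. If one item outweighs all the others by a large enough factor, then $N/\Gamma$ is close to $1$. Proportional samples then return only that item, and counting the rest still takes order $\sqrt N$ uniform samples.

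The results have three limitations. The constants are large, and we have run no experiments. The lower bounds hold in the worst case for given $N$, $\Gamma$ and $t$, and not for every degree sequence. Lastly, the bounds are tight in the relaxation time. If only a bound $\Phi$ on the conductance is given, Cheeger's inequality places the factor $\sqrt t$ between orders $\Phi^{-1/2}$ and $\Phi^{-1}$. We leave the exact dependence on $\Phi$ open.

## 6. Appendix: Proof of Lemma 2

*Proof.* Since $W>q\Delta$,
$$\pi(g)=W/\tau>q\Delta/\tau\ge q\Gamma/N=t/q.$$
Give node $v$ the weight $w_v=q\pi_v$. Then
$$w_v\le q\Delta/\tau\le1,\qquad\sum_vw_v^2=t,\qquad\sum_vw_v=q.$$
In particular $t\le q\le T$. We must show that $S$ has weight at least $t/100$ with probability at least $10^{-3}$.

Call a node *small* if its degree is at most $t$. Call a node *exposed* if at least half of its neighbours are small, and *sheltered* otherwise. One of these two classes carries at least half of $\sum_v w_v^2$.

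**Case 1: the exposed nodes carry at least $t/2$.** Consider an unending sequence of scans, and let $k=\lceil q/\langle d\rangle\rceil$. The first $k-1$ scans have mean total cost at most $(k-1)(1+\langle d\rangle)\le2q$. So the preparation performs at least $k$ scans, except with probability $2q/T$.

Let $Z$ be the weight of the union of the lists of the small nodes drawn in the first $k$ scans. These lists are read because $t\le T$, and each has weight at most $t$. An exposed node $v$ lies in the union with probability at least
$$1-\Big(1-\frac{d_v}{2N}\Big)^k\ge1-e^{-w_v/2}\ge\frac{w_v}3.$$
Thus $\mathbb EZ\ge t/6$, and Eq. 5 gives $\mathbb EZ^2\le8(\mathbb EZ)^2$. By Eq. 4, $S$ has weight at least $t/12$ with probability at least $1/32-2q/T>10^{-3}$.

**Case 2: the sheltered nodes carry at least $t/2$.** Let $X$ have the stationary law $\Pi$. Let $Z$ be the weight of the set $\{X_1,\dots,X_T\}$.

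*The mean of $Z$.* Fix a sheltered node $v$, and let $U$ be the set of its neighbours that are not small. A lazy step from $v$ enters $U$ with probability $\rho=|U|/(2d_v)$, which lies in $[1/4,1/2]$. For $2\le i\le T-1$, put
$$I_i=\mathbf 1[X_{i-1}\in U,\ X_i=v,\ X_{i+1}\in U],\qquad Y=\sum_iI_i.$$
By reversibility, $p=\mathbb EI_i=\pi_v\rho^2$. Since $T-2\ge q$, we have $\mathbb EY\ge w_v/16$.

Let $\psi(u)=\mathbf 1[u\in U]\,\rho/(2d_u)$. Then $\mathbb E(I_i\mid X_{i-1})=\psi(X_{i-1})$, and by reversibility $\mathbb E(I_i\mid X_{i+1})=\psi(X_{i+1})$. Also $\pi(\psi)=p$ and $\psi\le1/(4t)$. For $j\ge i+2$, the Markov property and Eq. 2 give
$$cov(I_i,I_j)=cov\big(\psi(X_{i+1}),\psi(X_{j-1})\big)\le\lambda^{j-i-2}\,\frac{p}{4t}.$$
Moreover $I_iI_{i+1}=0$, because $v\notin U$. Since $\sum_{s\ge0}\lambda^s=t$, we obtain $var(Y)\le\frac32\mathbb EY$. Hence
$$\Pr(v\text{ is visited})\ge\frac{(\mathbb EY)^2}{\mathbb EY^2}\ge\frac{\mathbb EY}{\mathbb EY+3/2}\ge\frac{w_v}{25}.$$
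Summing over the sheltered nodes gives $\mathbb EZ\ge t/50$.

*The second moment of $Z$.* Let $F_i=w_{X_i}$ if position $i$ is the first visit to $X_i$, and $F_i=0$ otherwise. Define $L_j$ in the same way for last visits. Then $Z=\sum_iF_i=\sum_jL_j$.

For any two visited nodes, the first visit to one of them is no later than the last visit to the other. So
$$Z^2\le2\sum_{i\le j}F_iL_j.$$

Write $f_i(X_i)=\mathbb E(F_i\mid X_i)$ and $h_j(X_j)=\mathbb E(L_j\mid X_j)$. Both functions take values in $[0,1]$. The variable $F_i$ depends only on positions up to $i$, and $L_j$ only on positions from $j$ onwards. For $i\le j$, the Markov property and Eq. 2 give
$$\mathbb E(F_iL_j)=\mathbb E\big(f_i(X_i)h_j(X_j)\big)\le\mathbb EF_i\,\mathbb EL_j+\lambda^{j-i}\,\frac{\mathbb EF_i+\mathbb EL_j}2.$$
Summing over $i\le j$,
$$\mathbb EZ^2\le2(\mathbb EZ)^2+2t\,\mathbb EZ\le102\,(\mathbb EZ)^2.$$
By Eq. 4, $Z\ge t/100$ with probability at least $1/408$ under $\Pi$.

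*The path actually drawn.* The path used to form $S$ has law $\Pi_A$. By Eqs. 8 and 3, and $\pi(g)\ge t/q$, its total variation distance from $\Pi$ is
$$\tfrac12\,\mathbb E_\Pi\big|A/\bar A-1\big|\le\tfrac12\sqrt{2q/T}<10^{-3}.$$
So $S$ has weight at least $t/100$ with probability at least $1/408-10^{-3}>10^{-3}$. □
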